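# A Short Proof of the Convergence Rates of the Relaxed Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and You proved ergodic and nonergodic $O(1/t)$ rates for the relaxed proximal point algorithm (PPA) applied to a solvable monotone variational inequality, with a constant relaxation factor $\gamma\in(0,2)$ and a symmetric positive semidefinite proximal matrix. We obtain both rates, with the same hypotheses and constants, from two substitutions in one identity and a single summation. The underlying estimates are classical, but no operator theory is needed. The same identity also gives a short proof of a smaller nonergodic constant. This is Lieder's optimal constant when $\gamma\ge1$ and $\gamma(2-\gamma)(t+1)>1$, and it is asymptotically optimal in the worst case for every fixed $\gamma\in(0,2)$.

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed, and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone. The variational inequality $\mathrm{VI}(\Omega,F)$ asks for a point $w^*\in\Omega$ with

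$$(w-w^*)^TF(w^*)\ge0,\quad\forall w\in\Omega. \tag{1}$$

We suppose throughout that the set $\Omega^*$ of such points is not empty.

The PPA goes back to Martinet [1] and Rockafellar [2], and its relaxed form to Gol'shtein and Tret'yakov [3]. Given $\gamma\in(0,2)$ and a symmetric positive semidefinite matrix $G$, one iteration reads

$$\widetilde w^k\in\Omega,\quad (w-\widetilde w^k)^T\big[F(\widetilde w^k)+G(\widetilde w^k-w^k)\big]\ge0,\quad\forall w\in\Omega, \tag{2a}$$

$$w^{k+1}=w^k-\gamma(w^k-\widetilde w^k). \tag{2b}$$

Allowing a singular $G$ brings the alternating direction method of multipliers (ADMM) within this scheme [4]. Following the ergodic analysis of ADMM by He and Yuan [5], Li and You [6, Theorems 5 and 9] proved that

$$(\widetilde w_t-w)^TF(w)\le\frac{\|w^0-w\|_G^2}{2\gamma(t+1)},\quad\forall w\in\Omega, \tag{3}$$

$$\|w^t-\widetilde w^t\|_G^2\le\frac{\|w^0-w^*\|_G^2}{\gamma(2-\gamma)(t+1)},\quad\forall w^*\in\Omega^*, \tag{4}$$

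where $\|u\|_G^2:=u^TGu$ and $\widetilde w_t:=\frac1{t+1}\sum_{k=0}^t\widetilde w^k$. Their proof passes through three lemmas and two intermediate theorems.

For the original PPA, (4) is due to Brézis and Lions [7, Proposition 8]; see also [8]. The shortest earlier route to (4) that we know uses averaged operators [9, 10]. One shows that the resolvent is firmly nonexpansive, deduces that its relaxation is averaged, and concludes that the squared residuals are summable and nonincreasing. General and singular metrics require a corresponding version of this theory [11, 12], and the gap bound (3) is proved separately.

Sharper constants are also known. Gu and Yang [13] found the optimal ergodic constant. For $G=I$ and $1\le\gamma<1+\sqrt{t/(t+1)}$, Lieder [14, Theorem 4.9] improved (4) by the optimal factor $(t/(t+1))^t$, with a proof that according to [15] takes seven pages. For $\gamma=1$, Gu and Yang [16] obtained this factor by semidefinite programming, and Abbaszadehpeivasti and Zamani [15] by a weighted sum-of-squares identity. Yoon et al. [17] revisit that case in their study of Lyapunov proofs.

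Our first aim is to prove (3) and (4) together, directly from (2a) and (2b). This is done in Sections 2–5. The proof uses the same two monotonicity estimates as the earlier ones, and we claim no new mechanism for it. What it saves is the operator theory, any special treatment of singular $G$, and the separate ergodic argument.

Our second aim is to simplify the sharp form of the theorem, where the saving is larger. In Section 6, one further elementary inequality yields Lieder's factor in about half a page. That proof also gives a bound for $\gamma<1$, which we have not found in the literature.

## 2. Preliminaries

This section fixes the notation and records the facts on which the proof rests. From now on, $\{w^k\}$ and $\{\widetilde w^k\}$ are any sequences satisfying (2a) and (2b), with $F$, $G$, and $\gamma$ as above. As in [6], their existence is assumed; uniqueness is not needed. Write

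$$r^k:=w^k-\widetilde w^k,\qquad c:=\gamma(2-\gamma)>0,$$

so that $w^{k+1}=w^k-\gamma r^k$. For all vectors $u,v$ and all real $s$,

$$\|u-sv\|_G^2+s(2-s)\|v\|_G^2+2s\,(u-v)^TGv=\|u\|_G^2, \tag{5}$$

as expanding the square shows. This is the identity behind the usual characterization of averaged operators.

**Lemma 1.** *For every $k\ge0$ and $w\in\Omega$,*

$$(\widetilde w^k-w)^TGr^k\ge(\widetilde w^k-w)^TF(\widetilde w^k)\ge(\widetilde w^k-w)^TF(w), \tag{6}$$

$$(\widetilde w^k-\widetilde w^{k+1})^TG(r^k-r^{k+1})\ge0. \tag{7}$$

*Proof.* The first inequality in (6) is (2a), and the second is the monotonicity of $F$. Add the first inequality at step $k$ with $w=\widetilde w^{k+1}$ to the same inequality at step $k+1$ with $w=\widetilde w^k$. This bounds the left side of (7) below by $(\widetilde w^k-\widetilde w^{k+1})^T\big(F(\widetilde w^k)-F(\widetilde w^{k+1})\big)\ge0$. □

## 3. The Contraction of the Iterates and the Residuals

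We now apply (5) twice, comparing $w^k$ first with a point of $\Omega$ and then with $w^{k+1}$.

**Lemma 2.** *For every $k\ge0$ and $w\in\Omega$,*

$$\|w^{k+1}-w\|_G^2+c\|r^k\|_G^2+2\gamma(\widetilde w^k-w)^TF(w)\le\|w^k-w\|_G^2, \tag{8}$$

$$\|\gamma r^{k+1}\|_G^2+c\|r^k-r^{k+1}\|_G^2\le\|\gamma r^k\|_G^2. \tag{9}$$

*Proof.* Take $s=\gamma$ in (5) and substitute as follows.

| $u$ | $v$ | $u-v$ | $u-\gamma v$ |
|---|---|---|---|
| $w^k-w$ | $r^k$ | $\widetilde w^k-w$ | $w^{k+1}-w$ |
| $w^k-w^{k+1}=\gamma r^k$ | $r^k-r^{k+1}$ | $\widetilde w^k-\widetilde w^{k+1}$ | $\gamma r^{k+1}$ |

The first row and (6) give (8). The second row and (7) give (9). □

Summing (8) over $k=0,\dots,t$ gives, for all $w\in\Omega$,

$$\|w^{t+1}-w\|_G^2+c\sum_{k=0}^t\|r^k\|_G^2+2\gamma(t+1)(\widetilde w_t-w)^TF(w)\le\|w^0-w\|_G^2. \tag{10}$$

## 4. Ergodic Worst-Case $O(1/t)$ Rate

The ergodic rate comes from the third term of (10).

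**Theorem 3** ([6, Theorem 5]). *For every integer $t\ge0$, the average $\widetilde w_t$ lies in $\Omega$ and satisfies (3).*

*Proof.* Convexity of $\Omega$ gives $\widetilde w_t\in\Omega$. Discard the first two terms of (10), which are nonnegative. □

To turn this into an iteration count, fix $w^*\in\Omega^*$ and put $d:=\|w^0-w^*\|_G$. By (1), (6), and (5) with $s=1$, we have $\|\widetilde w^k-w^*\|_G\le\|w^k-w^*\|_G$, which is at most $d$ by (1) and (8). Hence $\|\widetilde w_t-w^0\|_G\le2d$. Once $t+1\ge(2d+1)^2/(2\gamma\varepsilon)$, it follows that $(\widetilde w_t-w)^TF(w)\le\varepsilon$ for every $w\in\Omega$ with $\|w-\widetilde w_t\|_G\le1$.

## 5. Nonergodic Worst-Case $O(1/t)$ Rate

The nonergodic rate comes from the second term of (10).

**Theorem 4** ([6, Theorem 9]). *For every integer $t\ge0$, inequality (4) holds.*

*Proof.* Take $w=w^*$ in (10). The first term is nonnegative, and so is the third, by (1). By (9), the second is at least $c(t+1)\|r^t\|_G^2$. □

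Thus $\|r^t\|_G^2\le\varepsilon$ once $t+1\ge d^2/(c\varepsilon)$. This quantity measures optimality: if it vanishes, then $Gr^t=0$ and (2a) says that $\widetilde w^t\in\Omega^*$. The main results of [6] are now proved in full.

## 6. Sharper Constants

The preceding proofs discard some squares in (9) and (10). We recover better constants from them by the inequality

$$pq\|a-b\|_G^2\le p\|a\|_G^2+q\|b\|_G^2\qquad(p+q=1), \tag{11}$$

whose two sides differ by $\|pa+qb\|_G^2$.

The ergodic bound below is due to Gu and Yang [13, Theorem 5.1], who state it for positive definite $G$. The proof is theirs, with (11) in place of a case distinction.

**Theorem 5.** *For every integer $t\ge0$ and every $w\in\Omega$,*

$$(\widetilde w_t-w)^TF(w)\le\frac{\|w^0-w\|_G^2}{2(\gamma t+2)}. \tag{12}$$

*Proof.* Put $a=w^{t+1}-w$, $b=w^{t+1}-w^0=-\gamma\sum_{k=0}^t r^k$, and

$$p=\frac{\gamma(t+1)}{\gamma t+2},\qquad q=\frac{2-\gamma}{\gamma t+2}.$$

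The Cauchy–Schwarz inequality gives $c\sum_{k=0}^t\|r^k\|_G^2\ge(q/p)\|b\|_G^2$. By (11), the first two terms of (10) therefore add up to at least $q\|w^0-w\|_G^2$. So the third is at most $p\|w^0-w\|_G^2$, which is (12). □

We next improve the nonergodic bound.

**Theorem 6.** *Let $\gamma\in(0,2)$ and $m:=\max\{1,\,2/\gamma-1\}$. For every integer $t\ge1$ and every $w^*\in\Omega^*$,*

$$\|w^t-\widetilde w^t\|_G^2\le\Big(1-\frac1{t+m}\Big)^{t}\,\frac{\|w^0-w^*\|_G^2}{\gamma(2-\gamma)(t+1)}. \tag{13}$$

*Proof.* Put $p=1/(t+m)$, $q=1-p>0$, $\mu=2-\gamma$, and

$$x^k=w^k-w^*,\quad X_k=\|x^k\|_G^2,\quad R_k=c\|r^k\|_G^2,\quad \phi_k=2(\widetilde w^k-w^*)^TGr^k.$$

By (6) and (1), $\phi_k\ge0$. Identity (5) with $u=x^k$, $v=r^k$, and $s=\gamma,\mu,2$ gives

$$\begin{aligned}
X_{k+1}&=X_k-R_k-\gamma\phi_k,\\
\|x^k-\mu r^k\|_G^2&=X_k-R_k-\mu\phi_k,\\
\|x^k-2r^k\|_G^2&=X_k-2\phi_k.
\end{aligned} \tag{14}$$

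Define

$$U_k:=qR_k-p\|x^k-\mu r^k\|_G^2=R_k-pX_k+p\mu\phi_k,\qquad V_k:=qX_k+kU_k.$$

Apply (11) to $a=x^{k+1}-\mu r^{k+1}$ and $b=\mu(r^k-r^{k+1})$. Here $a-b=x^k-2r^k$, and (9) multiplied by $\mu/\gamma$ says that $\|b\|_G^2\le R_k-R_{k+1}$. Therefore

$$U_{k+1}=qR_{k+1}-p\|a\|_G^2\le qR_k-pq\|a-b\|_G^2=q(R_k-pX_k+2p\phi_k).$$

Together with the first line of (14), this yields

$$\begin{aligned}
V_{k+1}&\le q\big[X_k-R_k-\gamma\phi_k+(k+1)(R_k-pX_k+2p\phi_k)\big]\\
&=qV_k-q\gamma\big[1-p(k+2/\gamma)\big]\phi_k.
\end{aligned}$$

For $0\le k\le t-1$ we have $k+2/\gamma\le t+m=1/p$, so $V_{k+1}\le qV_k$. Hence $V_t\le q^tV_0=q^{t+1}X_0$.

Finally, $(t+1)p\le1$, and $X_t\ge R_t$ by the first line of (14). Thus

$$V_t\ge\big(1-(t+1)p\big)X_t+tR_t\ge(t+1)qR_t.$$

The two bounds on $V_t$ give $(t+1)R_t\le q^tX_0$, which is (13). □

When $\gamma=1$, unrolling this recursion gives the geometric weights of [16], and the square discarded in (11) is the one that appears in [15]. The vector $x^k-(2-\gamma)r^k$ is what lets the same calculation handle every $\gamma$.

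The rotation example used for $\gamma=1$ in [16] shows how accurate (13) is. Suppose that $c(t+1)>1$. Take $\Omega=\mathbb R^2$, $G=I$, and $F(w)=\beta Jw$, where $J$ is the rotation by a right angle and $c\beta^2/(1+\beta^2)=1/(t+1)$. Then $w^*=0$, and $r^k=\beta J\widetilde w^k$ is orthogonal to $\widetilde w^k$. It follows that $c\|r^k\|^2=\|w^k\|^2/(t+1)$ and $\phi_k=0$, so (14) gives

$$c(t+1)\|r^t\|^2=\|w^t\|^2=\Big(\frac t{t+1}\Big)^t\|w^0\|^2.$$

Thus (13) is attained when $\gamma\ge1$ and $c(t+1)>1$. For any fixed $\gamma\in(0,2)$, both this factor and the factor in (13) tend to $1/e$, so (13) is asymptotically optimal.

For $\gamma<1$, one cannot in general replace $m$ by $1$. Take $\Omega=[0,\infty)$, $F\equiv1$, $G=1$, $\gamma=1/2$, $w^0=3/2$, and $t=1$. Then $w^*=0$ and $r^1=1$, whereas (13) with $m=1$ would assert that $|r^1|^2\le3/4$.

## 7. Concluding Remarks

Both rates of Li and You follow from the summed inequality (10) and the residual estimate (9), and both of these come from the identity (5). Since $G$ is never inverted, all the bounds apply to ADMM in the form given in [4]. The improved nonergodic constant is exact for $\gamma\ge1$ with $\gamma(2-\gamma)(t+1)>1$. For $\gamma<1$ we have determined the worst case only asymptotically, and we do not claim that (13) is exact for finite $t$.

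## References

[1] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, no. 5, pp. 877–898, 1976.

[3] E. G. Gol'shtein and N. V. Tret'yakov, "Modified Lagrangians in convex programming and their generalizations," *Mathematical Programming Study*, no. 10, pp. 86–97, 1979.

[4] X. Cai, G. Gu, B. He, and X. Yuan, "A proximal point algorithm revisit on the alternating direction method of multipliers," *Science China Mathematics*, vol. 56, 2013.

[5] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method," *SIAM Journal on Numerical Analysis*, vol. 50, no. 2, pp. 700–709, 2012.

[6] M. Li and Y. You, "Convergence analysis of the relaxed proximal point algorithm," *Abstract and Applied Analysis*, vol. 2013, Article ID 912846, 2013.

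[7] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, no. 4, pp. 329–345, 1978.

[8] B. He and X. Yuan, "On the convergence rate of Douglas-Rachford operator splitting method," *Mathematical Programming*, vol. 153, no. 2, pp. 715–722, 2015.

[9] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*, pp. 115–163, Springer, 2016.

[10] E. K. Ryu and W. Yin, *Large-Scale Convex Optimization: Algorithms & Analyses via Monotone Operators*, Cambridge University Press, 2022.

[11] F. Xue, "On the metric resolvent: nonexpansiveness, convergence rates and applications," arXiv:2108.06502, 2021.

[12] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, "Degenerate preconditioned proximal point algorithms," arXiv:2109.11481, 2021.

[13] G. Gu and J. Yang, "On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities," arXiv:1905.06030, 2019.

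[14] F. Lieder, *Projection Based Methods for Conic Linear Programming: Optimal First Order Complexities and Norm Constrained Quasi Newton Methods*, Ph.D. thesis, Heinrich-Heine-Universität Düsseldorf, 2018.

[15] H. Abbaszadehpeivasti and M. Zamani, "On the convergence rate of the Douglas-Rachford splitting algorithm," arXiv:2509.06676, 2025.

[16] G. Gu and J. Yang, "Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems," arXiv:1904.05495, 2019.

[17] T. Yoon, J. J. Suh, E. D. H. Nguyen, B. Ying, and S. Ma, "Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization," arXiv:2606.26077, 2026.
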